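# PriCEA: Optimal Differentially Private Client-Edge Association for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical federated learning benefits from assigning clients to edge nodes so that every edge holds nearly IID data. Such an assignment depends on private data and is visible to the network, so it can leak that data even when it is computed securely. We determine how close to IID the edges can be when the assignment itself is $\varepsilon$-differentially private. Let there be $N$ clients, $n$ per edge. For label distributions over $d$ classes, the optimal squared edge-cloud divergence is $\Theta(\min\{1/n,\ d/(\varepsilon n)^2\})$. For general summaries in the Euclidean unit ball, such as clipped gradients, it is $\Theta(d\ln N/(\varepsilon n)^2)$ whenever $d\ge\ln N$ and $n\varepsilon^2/d\ge N^{\Omega(1)}$. Both rates are attained with pure privacy, and neither improves under approximate privacy. The second rate shows that balancing the edges privately is easier than measuring them privately, by a factor of order $d/\ln N$. We also give a polynomial-time algorithm that attains this rate under approximate privacy and respects arbitrary restrictions on which edges each client may use.

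**Index Terms**—Federated learning, client-edge association, differential privacy, vector balancing.

## 1 Introduction

Hierarchical federated learning (FL) places edge nodes between the clients and the cloud, so that most aggregation avoids the wide-area network [2]. Its accuracy depends on how far the data of each edge are from the global data. This gap can be controlled, because the operator decides which client joins which edge.

Wu et al. [1] build on this observation in HiFlash. Their experiments single out the edge-cloud divergence as the dominant form of heterogeneity, and they reduce it with a greedy rule based on latency and label distributions. They regard the labels as protected because the rule sees them only through secure sums with added noise. They do not quantify the privacy of the resulting association or the divergence it achieves.

These two goals conflict. If an edge is known to hold the same number of single-label clients from each class, then the labels of all its members but one determine the last. Secure computation does not help, since the leak is in the output. Random association leaks nothing, but leaves a squared divergence of order $1/n$. We ask how much better than random a private association can be.

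Our contributions are the following.

- **Label distributions.** We determine the optimal divergence up to absolute constants. Private association improves on the order of random association exactly when $n\gg d/\varepsilon^2$, and the divergence then decays as $1/n^2$ (Theorem 2).
- **Private vector balancing.** Any $N$ vectors of norm at most one can be signed with pure $\varepsilon$-privacy so that the signed sum is $O(\sqrt{\ln N}/\varepsilon)$-subgaussian, up to total variation $N^{-5}$ (Theorem 1). Its squared norm is $O(d\ln N/\varepsilon^2)$, whereas releasing a sum with pure privacy costs $\Omega(d^2/\varepsilon^2)$.
- **General summaries.** We turn this into an association with the same accuracy under any coverage and latency restrictions. We prove a matching lower bound, including the logarithm (Theorem 3).
- **Polynomial time.** A sequential algorithm reaches the same accuracy with $(\varepsilon,1/\mathrm{poly}(N))$-privacy (Theorem 4). The pure mechanisms take exponential time.

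Section 2 gives background. Section 3 describes the mechanism, called PriCEA, and Section 4 analyzes it. Section 5 presents the polynomial-time version. Section 6 discusses related work and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Hierarchical Federated Learning

There are $N$ clients with equal amounts of data and $M$ edge nodes. Put $n=N/M$. An *association* is a map $\pi:[N]\to[M]$. Edge $m$ serves the set $\mathcal C^m=\pi^{-1}(m)$, of size $n_m$. Its objective $F^m$ is the average of the client losses $F_k$ over $\mathcal C^m$, and the global objective $F$ is their average over all clients.

Client $k$ has a private *summary* $v_k\in\mathcal K\subset\mathbb R^d$. We consider two domains:

- the probability simplex $\mathcal S_d$, for label distributions;
- the Euclidean unit ball $\mathcal B_d$, for clipped gradients or feature embeddings.

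We write $V=(v_1,\dots,v_N)$, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Differential Privacy

A randomized map $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal A(V)\in E]\le e^\varepsilon\Pr[\mathcal A(V')\in E]+\delta$$
for all events $E$ and all $V,V'$ that differ in one client. The case $\delta=0$ is called *pure* $\varepsilon$-DP.

We use two standard facts. Privacy parameters add under adaptive composition [6]. If replacing one client changes the logarithm of every outcome's weight by at most $\varepsilon/2$, then sampling in proportion to the weights is $\varepsilon$-DP [7].

## 3 PriCEA Design

### 3.1 Problem Definition and PriCEA Overview

The association is computed by a trusted coordinator or by secure multiparty computation. The whole map $\pi$ is public and must be DP.

System constraints enter through a public *plan*: a nonnegative matrix $x\in\mathbb R^{N\times M}$ whose rows sum to one. Setting $x_{km}=0$ forbids a link that is out of range or too slow. The *imbalance* of edge $m$ is
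$$Y_m=\sum_{k=1}^N\big(\mathbf 1[\pi(k)=m]-x_{km}\big)v_k .$$
For the uniform plan $x_{km}=1/M$, the *edge-cloud divergence* is
$$\Delta(\pi)=\frac1{Mn^2}\sum_{m=1}^M\|Y_m\|^2 .$$

Let $\bar v^m$ be the average summary of a nonempty edge and $\bar v$ the global average. Then
$$n(\bar v^m-\bar v)=Y_m-(n_m-n)\bar v^m . \tag{1}$$
Thus, when the loads are equal, $\Delta$ is the mean squared distance between edge and global averages. Loads are controlled together with $Y_m$. On the simplex, $n_m-n$ is the sum of the coordinates of $Y_m$. On the ball, one can replace $v_k$ by $(1,v_k)/\sqrt2$.

PriCEA reduces association to a sequence of two-way choices. Each choice selects signs $\sigma\in\{\pm1\}^N$ that keep $D=\sum_k\sigma_kv_k$ small.

### 3.2 PriCEA Association Process

**1) The label rule.** This rule applies when all $\|v_k\|_1\le1$. Define
$$q(t)=\frac{\cos(\pi t/2)}{1-t^2},\qquad \phi(t)=\int_1^2q(ut)^2\,du,\qquad \kappa=\max\{1,\ \sup|\phi'/\phi|\},$$
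with $q$ extended continuously. Appendix A shows that $\kappa$ is finite. With $a=\varepsilon/(4\kappa)$, sample
$$\Pr[\sigma]\ \propto\ \prod_{c=1}^d\phi(aD_c). \tag{2}$$

**2) The general rule.** This rule applies when all $\|v_k\|\le1$. Put
$$L=\ln(2N),\qquad b=10\sqrt L,\qquad \eta=\varepsilon/12,\qquad s=b/\eta .$$
Let $\psi(t)=t$ for $|t|\le1$ and $\psi(t)=-5$ otherwise. Sample
$$\Pr[\sigma]\ \propto\ e^{-S(\sigma)},\qquad S(\sigma)=\sup_{\theta\in\mathbb R^d}\Big\{\eta\sum_k\psi(\sigma_k\langle\theta,v_k\rangle)-\frac{b^2}2\|\theta\|^2\Big\}. \tag{3}$$

Without truncation, the score would be $\|D\|^2/(2s^2)$, on which one client can have a large effect. Truncation bounds this effect on every input. We will show that it also leaves the distribution almost unchanged on every input.

**3) From signs to edges.** Algorithm 1 rounds the plan one binary digit at a time. Each client receives one sign per digit, however many edges it can reach.

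> **Algorithm 1: PriCEA for a plan $x$**
>
> 1. Let $J=\lceil\log_2N\rceil$. Round each entry of $x$ up or down to a multiple of $2^{-J}$, preserving row sums and zeros.
> 2. For $j=J,\dots,1$:
>    - In row $k$, list the entries that are odd multiples of $2^{-j}$. Let $z_k\in\{-1,0,1\}^M$ be $+1$ on the first half of the list, $-1$ on the second half, and $0$ elsewhere.
>    - With budget $\varepsilon/(2j^2)$, sign the vectors $z_k\otimes v_k/\nu_j$.
>    - Replace each row $x_k$ by $x_k+2^{-j}\sigma_kz_k$.
> 3. Assign client $k$ to the edge $m$ with $x_{km}=1$.

On the ball, use rule (3) with $\nu_j=2^{j/2}$. On the simplex, use rule (2) with $\nu_j=r$, the largest number of nonzero entries in a row of the plan.

For labels under the uniform plan, we use a recursive version. A group of $M'\ge2$ edges is divided into parts of sizes $\lceil M'/2\rceil$ and $\lfloor M'/2\rfloor$. Algorithm 1 divides the group's clients in the same proportions, with $r=2$ and budget $\varepsilon/(4\sqrt{M'})$.

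## 4 Divergence Analysis

### 4.1 Definitions and Assumptions

**Assumption 1.** *(Parameter range.)* $M\ge2$, $n\ge3$, $d\ge2$, $0<\varepsilon\le1/2$ and $0\le\delta\le1/(40N)$.

**Definition 1.** *(Optimal divergence.)* Let
$$\Delta^*(\mathcal K)=\inf_{\mathcal A}\ \sup_{V\in\mathcal K^N}\mathbb E\,\Delta(\mathcal A(V)),$$
where $\mathcal A$ ranges over all $(\varepsilon,\delta)$-DP association mechanisms.

Implicit constants are absolute unless stated otherwise. The upper bounds make no distributional assumption on the summaries.

### 4.2 Optimality of PriCEA

**Lemma 1.** *If all $\|v_k\|_1\le1$, rule (2) is $\varepsilon$-DP and $\mathbb E D_c^2\le16\kappa^2/\varepsilon^2$ for every coordinate $c$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *If all $\|v_k\|\le1$, rule (3) is $\varepsilon$-DP. Its output law is within total variation $N^{-5}$ of a law $G$ such that*
$$\mathbb E_G\,e^{\langle u,D\rangle}\le2e^{s^2\|u\|^2/2}\quad\text{for all }u,\qquad s=\frac{120\sqrt{\ln(2N)}}{\varepsilon}.$$
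*Under rule (3), $\mathbb E\langle u,D\rangle^2\le5s^2$ for every unit vector $u$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *For label distributions,*
$$\Delta^*(\mathcal S_d)=\Theta\Big(\min\Big\{\frac1n,\ \frac d{\varepsilon^2n^2}\Big\}\Big).$$
*The upper bound is attained with pure privacy. The lower bound holds even if each client has a single label.*

*Proof.* See Appendix C for the upper bound and Appendix D.1 for the lower bound. ∎

**Theorem 3.** *For summaries in $\mathcal B_d$, the following hold.*

*(a) For every plan, Algorithm 1 is $\varepsilon$-DP and uses no forbidden link. For every edge $m$ and unit vector $u$,*
$$\mathbb E\langle u,Y_m\rangle^2=O(\ln N/\varepsilon^2).$$

*(b) Let $\Lambda=\min\{d,\ \ln\frac{n\varepsilon^2}{d\ln n},\ \ln\frac\varepsilon\delta\}$, where the last term is infinite if $\delta=0$. If $\Lambda$ exceeds an absolute constant, then $\Delta^*(\mathcal B_d)=\Omega(d\Lambda/(\varepsilon n)^2)$.*

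*(c) Fix $\alpha>0$. If $N$ is sufficiently large, $d\ge\ln N$ and $n\varepsilon^2/d\ge N^\alpha$, then, with constants depending only on $\alpha$,*
$$\Delta^*(\mathcal B_d)=\Theta\Big(\frac{d\ln N}{\varepsilon^2n^2}\Big).$$

*Proof.* Parts (a) and (b) are proved in Appendices C and D.2. Under the conditions of (c), $\varepsilon\ge N^{-1/2}$, so all three terms in $\Lambda$ are $\Omega_\alpha(\ln N)$. ∎

**Remark 1.** *(Balancing is easier than measuring.)* Every $\varepsilon$-DP estimate of a sum of $n\ge d/\varepsilon$ unit vectors has worst-case mean squared error $\Omega(d^2/\varepsilon^2)$ [8], [9]. PriCEA leaves a squared imbalance of only $O(d\ln N/\varepsilon^2)$ per edge. When $d\ln N\ll n\varepsilon^2\ll d^2$, the error of a private sum exceeds even the imbalance of random association. PriCEA still beats random association by an unbounded factor in this range.

**Remark 2.** *(Noise at the clients does not suffice.)* Suppose $\pi$ is computed from independent $\varepsilon$-DP reports, one per client. Give the clients independent uniform single labels. Conditional on the reports, the labels are independent and each class has probability at least $e^{-\varepsilon}/d$. So each $v_k$ has conditional total variance at least $e^{-\varepsilon}(1-1/d)$. Since $\sum_m(\mathbf 1[\pi(k)=m]-1/M)^2=1-1/M$, we obtain $\mathbb E\Delta\ge e^{-\varepsilon}/(4n)$. This is the order of random association.

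**Remark 3.** *(Gradient divergence.)* Under pure label skew, $F_k=\sum_cv_{k,c}f_c$. Suppose $\|\nabla f_c\|\le\rho$ for all $c$. By (1), every nonempty edge satisfies
$$\sup_\omega\|\nabla F^m(\omega)-\nabla F(\omega)\|^2\le4\rho^2\|Y_m\|_1^2/n^2 .$$
Under the recursive label mechanism, the right side has expectation $O(\rho^2d^2/(\varepsilon n)^2)$. The left side is the edge-cloud quantity in the convergence analysis of [1]. One private association therefore controls it at all models simultaneously.

## 5 FastCEA: PriCEA with Sequential Signing

FastCEA is Algorithm 1 with rule (3) replaced by Algorithm 2. Digit $j$ receives the budget $(\varepsilon/(2j^2),\ \delta/(2j^2))$. Each client takes its ridge-regression share of the correction that the remaining clients must make.

> **Algorithm 2: Sequential private signing, for $\delta>0$**
>
> 1. Put $L_\delta=\ln(4N^3/\delta)$, $s=22\sqrt{L_\delta}/\varepsilon$, $\Sigma_k=s^2\mathbf I+\sum_{j>k}v_jv_j^\top$ and $\theta_0=0$.
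> 2. For $k=1,\dots,N$:
>    - Let $p_k=-\langle v_k,\theta_{k-1}\rangle$, and let $\bar p_k$ be $p_k$ clipped to $[-\frac12,\frac12]$.
>    - Draw $\sigma_k\in\{\pm1\}$ with mean $\bar p_k$.
>    - Set $\theta_k=\Sigma_k^{-1}\sum_{j\le k}\sigma_jv_j$.

**Theorem 4.** *For every plan and all summaries in $\mathcal B_d$, FastCEA is $(\varepsilon,\delta)$-DP and uses no forbidden link. It takes $O(NM^2d^2\log N)$ arithmetic operations. For every edge $m$ and unit vector $u$,*
$$\mathbb E\langle u,Y_m\rangle^2=O(\ln(N/\delta)/\varepsilon^2).$$

*Proof.* See Appendix E. ∎

For $\delta=1/\mathrm{poly}(N)$, this is optimal throughout the range of Theorem 3(c).

## 6 Related Work

### 6.1 Client-Edge Association

Wang et al. [3] analyze the benefit of random grouping in hierarchical SGD. Astraea [4] and HiFlash [1] form label-balanced groups greedily. Fed-CBS [5] samples balanced cohorts and proposes encryption or trusted hardware to protect the inputs. These works do not bound the divergence achievable when the grouping itself must be DP.

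### 6.2 Vector Balancing

Without privacy, Beck and Fiala [12] balance vectors of bounded $\ell_1$ norm and Banaszczyk [13] balances Euclidean unit vectors. The Gram–Schmidt walk [14] samples subgaussian signed sums. Rounding by binary digits is due to Lovász, Spencer and Vesztergombi [10], and recursive splitting into many colors to Doerr and Srivastav [11].

Guo, Spielman and Zhang [15] obtain subgaussian balancing from an Ising model. Our reference law $G$ is also an Ising model, and we do not claim that idea. Lemma 2 proves the estimate we need directly. Algorithm 2 is a clipped form of randomized nearest-plane rounding [23] and of stochastic OPTQ, whose accuracy is analyzed in [24]. Our contribution there is the privacy analysis.

### 6.3 Privacy and Discrepancy

Discrepancy is an established tool for bounding the error of private query answers [18]. The work closest to ours makes the coloring itself private. Manurangsi and Suksompong [16] introduced private fair division, in which neighboring utility matrices differ in one entry or in one agent's row. Dupré la Tour [17] studies pure-DP multicolor discrepancy for fair division. Our protected unit is the entire vector of an object being colored. For labels this is comparable to an entry change, but for unit vectors the change can have $\ell_1$ norm $2\sqrt d$.

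Rules (2) and (3) are exponential mechanisms [7]. The function $q^2$ is Bohman's kernel [22]. Using a robust score to obtain pure privacy is in the spirit of [19], [20], where accuracy comes from a distributional assumption on the data. Here the data are arbitrary and the signs provide the randomness. Appendix D.1 adapts the fingerprinting method [21].

## 7 Conclusion

A public association can be differentially private and still reduce the edge-cloud divergence from order $1/n$ to order $1/n^2$, up to the factors determined above. For general summaries, the optimal divergence is much smaller than the error of a purely private sum would suggest.

Two questions remain open: whether the pure rates can be attained in polynomial time, and what the exact logarithmic factor is outside the range of Theorem 3(c). Our guarantees cover the association only. Model updates released during training need their own privacy budget.

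## Appendix A: Proof of Lemma 1

The function $\phi$ is smooth and positive, because $q$ is entire and $q(0)=1$. As $|t|\to\infty$, the Riemann–Lebesgue lemma gives $t^4\phi(t)\to\frac12\int_1^2u^{-4}du>0$. Also $q,q'=O(t^{-2})$, so $\phi'=O(t^{-4})$. Hence $\kappa<\infty$.

Replacing one client moves $D$ by at most 2 in $\ell_1$ norm. Each log-weight therefore changes by at most $2a\kappa=\varepsilon/2$, which proves privacy.

Let $\mathcal P_w$ be the cone of Fourier transforms of finite nonnegative measures on $[-w,w]$. Both $\cos(\pi t/2)$ and $q(t)=\frac12\int_{-\pi/2}^{\pi/2}e^{igt}\cos g\,dg$ belong to $\mathcal P_{\pi/2}$. Thus $q^2$ and $(1-t^2)q^2=\cos(\pi t/2)\,q$ belong to $\mathcal P_\pi$. For $u\in[1,2]$,
$$(1-t^2)q(ut)^2=u^{-2}(1-u^2t^2)q(ut)^2+(1-u^{-2})q(ut)^2 .$$
Integrating over $u$ shows that both $\phi$ and $(1-t^2)\phi$ belong to $\mathcal P_{2\pi}$.

Since $2\pi a\le\pi/2$, the function $(1-a^2D_c^2)\prod_{c'}\phi(aD_{c'})$ is the Fourier transform of a nonnegative measure $\nu$ on $[-\pi/2,\pi/2]^d$. Its average over uniform signs is
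$$\int\prod_k\cos\langle g,v_k\rangle\,\nu(dg).$$
This is nonnegative, because $|\langle g,v_k\rangle|\le\pi/2$. Dividing by the normalizing constant of (2) gives $\mathbb E D_c^2\le a^{-2}$. ∎

## Appendix B: Proof of Theorem 1

The function $\psi$ takes values in $[-5,1]$. Replacing one client therefore changes $S$ by at most $6\eta=\varepsilon/2$, which proves privacy.

For accuracy, put
$$X=D/s,\qquad \|y\|_V=\max_k|\langle y,v_k\rangle|,\qquad \mathcal W=\{\pm v_1,\dots,\pm v_N\}.$$
Let $\mathbb E_0$ denote expectation over uniform signs. Let $Z=\mathbb E_0e^{-\|X\|^2/2}$, and let $G$ be the law with density $e^{-\|X\|^2/2}/Z$ relative to the uniform law.

We show that the total weight in (3) is at most slightly larger than $Z$, and that $S=\|X\|^2/2$ with high probability under $G$.

### B.1 The reference law

**Lemma 2.** *For all $u\in\mathbb R^d$ and $a\in\mathbb R^N$,*
$$\mathbb E_0\big[e^{\langle a,\sigma\rangle}e^{-\|X-u\|^2/2}\big]\le2e^{\|a\|^2}Z .$$

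*Proof.* Let $\gamma$ be the density of $\mathcal N(0,s^{-2}\mathbf I)$ and write $t_k=\langle g,v_k\rangle$. The Gaussian Fourier transform gives $Z=\int\gamma(g)\prod_k\cos t_k\,dg$. Since $|\cosh(a+it)|^2=\cos^2t+\sinh^2a$, it also bounds the left side by $\int f_a$, where
$$f_a(g)=\gamma(g)\prod_k(\cos^2t_k+\sinh^2a_k)^{1/2}.$$
Let $B=\{g:\|g\|_V\le1/2\}$ and $Z_0=\int_Bf_0$. All the cosines are positive on $B$.

*Step 1: one convex cell.* Let $A$ be a convex subset of a translate of $B$, with $\|g\|\ge\varrho$ on $A$. We claim that
$$\int_Af_a\le e^{\|a\|^2-s^2\varrho^2/2}Z_0 . \tag{4}$$

Take $g,g'\in A$ and put $h=(g-g')/2\in B$. Since $(g+g')/2\in A$, the parallelogram law gives $\gamma(g)\gamma(g')\le\gamma(h)^2e^{-s^2\varrho^2}$.

Let $c=\cos^2\langle h,v_k\rangle\ge3/4$ and $\beta=\sinh^2a_k$. The identity $\cos t_k\cos t_k'=c-\sin^2\frac{t_k+t_k'}2$ gives $|\cos t_k\cos t_k'|\le c$. Hence
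$$(\cos^2t_k+\beta)(\cos^2t'_k+\beta)\le c^2+2\beta+\beta^2\le c^2(1+2\beta)^2\le c^2e^{4a_k^2}.$$
Multiplying over $k$ yields
$$\sqrt{f_a(g)f_a(g')}\le e^{\|a\|^2-s^2\varrho^2/2}f_0(h).$$

The Prékopa–Leindler inequality states that if nonnegative functions satisfy $\sqrt{F_1(y)F_2(y')}\le F_3(\frac{y+y'}2)$ for all $y,y'$, then $\sqrt{\int F_1\int F_2}\le\int F_3$. Applying it to $f_a\mathbf 1_A$ and its reflection in the origin proves (4).

*Step 2: a cover by cells.* Given $g$, start from $c_0=0$. While $g-c_i\notin B$, choose $w_{i+1}\in\mathcal W$ with $\langle w_{i+1},g-c_i\rangle>1/2$, and put $c_{i+1}=c_i+w_{i+1}/2$. As in the perceptron argument, each step lowers $\|g-c_i\|^2$ by at least $1/4$. So the process stops, and a run of $l$ steps forces $\|g\|^2\ge l/4$.

For a fixed word $w_1,\dots,w_l$, the points for which it is a valid complete run form a convex subset of $c_l+B$. The cells of the nonempty words cover the complement of $B$. Since $s^2\ge16L$, (4) gives
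$$\int_{B^c}f_a\le e^{\|a\|^2}Z_0\sum_{l\ge1}(2Ne^{-s^2/8})^l\le\tfrac13e^{\|a\|^2}Z_0 .$$
With $a=0$ this shows $Z\ge\frac23Z_0$. Adding (4) for $A=B$ gives $\int f_a\le\frac43e^{\|a\|^2}Z_0\le2e^{\|a\|^2}Z$. ∎

In particular,
$$\mathbb E_Ge^{\langle u,X\rangle}\le2e^{\|u\|^2/2},\qquad \mathbb E_Ge^{\langle a,\sigma\rangle}\le2e^{\|a\|^2}. \tag{5}$$

### B.2 Truncation adds little weight

**Lemma 3.** *If $\|X\|_V\le b$, then $S\ge\|X\|^2/2$. Moreover, $\mathbb E_0e^{-S}\le(1+4e^{-49L})Z$.*

*Proof.* Restrict (3) to $\|\theta\|_V\le1$ and substitute $y=b\theta$. This gives
$$S\ge H(X):=\max_{\|y\|_V\le b}\big\{\langle y,X\rangle-\tfrac12\|y\|^2\big\}\ge0 .$$
On the polyhedron $\{\|y\|_V\le b\}$ we have $H=\frac12\|\cdot\|^2$, which proves the first claim.

The gradient of $H$ is the projection onto this polyhedron, so it is 1-Lipschitz. If $X$ lies outside, its projection lies on the boundary, and $\langle\nabla H(X),w\rangle=b$ for some $w\in\mathcal W$. Then $H(X-bw)\le H(X)-b^2/2$. Since $H\ge0$, repeating this step reaches the polyhedron. Therefore
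$$e^{-S}\le e^{-\|X\|^2/2}+\sum_{l\ge1}e^{-lb^2/2}\sum_{w_1,\dots,w_l\in\mathcal W}e^{-\|X-b(w_1+\dots+w_l)\|^2/2}.$$
By Lemma 2, each shifted Gaussian has expectation at most $2Z$. The claim follows because $2Ne^{-b^2/2}=e^{-49L}$. ∎

### B.3 Discarding clients does not pay

The supremum in (3) could gain by pushing many clients with unfavorable signs into the truncated region. The next lemma bounds this gain uniformly.

**Lemma 4.** *With $G$-probability at least $1-e^{-5L}$, the following holds for every $\xi$ with $\|\xi\|\le N$. Writing $\tau_k=\langle\xi,v_k\rangle$, there is a set $U$ such that*
$$\{k:|\tau_k|>4\}\subseteq U\subseteq\{k:|\tau_k|>2\},\qquad \Big(\sum_{k\in U}\sigma_k\tau_k\Big)^2\le7000\,L\,|U|\,\|\xi\|^2 .$$

*Proof. Step 1: approximation at every scale.* Let $R=\|\xi\|$, $J=\lceil\log_2N\rceil$ and $c_J=0$. For $j=J-1,\dots,0$, start from $c=c_{j+1}$. While some $w\in\mathcal W$ has $\langle w,\xi-c\rangle>2^j$, add $2^jw$ to $c$. Call the result $c_j$. Then $\|\xi-c_j\|_V\le2^j$ for all $j\le J$.

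Each step at scale $j$ lowers $\|\xi-c\|^2$ by at least $4^j$. If $\ell_j$ is the number of steps at scales $j$ and above, it follows that
$$\sum_j4^j\ell_j\le\tfrac43R^2. \tag{6}$$

Define
$$U_j=\bigcup_{i\ge j}\{k:|\langle c_i,v_k\rangle|>3\cdot2^i\},\qquad I_j=U_j\setminus U_{j+1},\qquad U=U_0 .$$
Every $k\in U$ has $|\tau_k|>2$, and every $k\notin U_j$ has $|\tau_k|\le4\cdot2^j$. This proves both inclusions. It also shows that $|\tau_k|\le8\cdot2^j$ on $I_j$.

The set $I_j$ is determined by $j$ and by the scales and vectors of the first $\ell_j$ steps. It is empty if $\ell_j=0$. Otherwise it lies in a family $\mathcal F_{\ell_j}$ that depends only on $V$, where
$$|\mathcal F_\ell|\le J(2NJ)^\ell\le e^{3L\ell}.$$

*Step 2: concentration.* For a nonempty $I\in\mathcal F_\ell$, put
$$D_I=\sum_{k\in I}\sigma_kv_k,\qquad \Sigma=\sum_{k\in I}v_kv_k^\top+\frac{|I|}{L\ell}\mathbf I,\qquad Q=D_I^\top\Sigma^{-1}D_I .$$
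Then $Q=\|A\sigma\|^2$ for a matrix $A$ with $AA^\top\preceq\mathbf I$ and $\operatorname{tr}AA^\top\le L\ell$. With a standard Gaussian vector $g$, (5) gives
$$\mathbb E_Ge^{Q/8}=\mathbb E_g\mathbb E_Ge^{\langle g,A\sigma\rangle/2}\le2\,\mathbb E_ge^{\|A^\top g\|^2/4}=2\det(\mathbf I-\tfrac12AA^\top)^{-1/2}\le2e^{L\ell/2}.$$
By Markov's inequality and a union bound, $Q\le80L\ell$ for all $\ell$ and $I$, except with probability $\sum_{\ell\ge1}2e^{-6.5L\ell}\le e^{-5L}$.

*Step 3: summation.* On this event,
$$\langle D_{I_j},\xi\rangle^2\le Q\,\xi^\top\Sigma\,\xi\le80|I_j|\big(64L\,4^j\ell_j+R^2\big).$$
The sets $I_0,\dots,I_{J-1}$ partition $U$. Cauchy–Schwarz, (6) and $J\le2L$ give
$$\langle D_U,\xi\rangle^2\le80|U|\big(\tfrac{256}3+2\big)LR^2\le7000\,L\,|U|R^2 .\qquad∎$$

### B.4 Completing the proof

Let $\mathcal G$ be the event that the conclusion of Lemma 4 holds and $\|X\|_V\le b$. By (5), $G(\mathcal G^c)\le e^{-5L}+2e^{-49L}$.

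Fix $\sigma\in\mathcal G$ and $\theta\in\mathbb R^d$. Put $t_k=\langle\theta,v_k\rangle$, $O=\{k:|t_k|>1\}$, $\xi=\theta-X/b$ and $R=\|\xi\|$. Completing the square, the expression in (3) equals
$$\tfrac12\|X\|^2-50LR^2+\eta\sum_{k\in O}(-\sigma_kt_k-5). \tag{7}$$
Since $\|X\|_V\le b$, we have $|t_k-\tau_k|\le1$ for all $k$.

If $R>N$, the sum in (7) is at most $NR\le R^2$. If $R\le N$, take $U$ from Lemma 4. Then $U\subseteq O$, and the terms in $O\setminus U$ are nonpositive because $|t_k|\le5$ there. So the sum is at most
$$R\sqrt{7000L|U|}-4|U|\le438\,LR^2 .$$
As $\eta\le1/12$, (7) is at most $\frac12\|X\|^2$ in both cases. Together with Lemma 3, this gives $S=\frac12\|X\|^2$ on $\mathcal G$.

Rule (3) therefore gives each $\sigma\in\mathcal G$ probability at least $G(\sigma)/(1+4e^{-49L})$. Its total variation distance from $G$ is at most $e^{-5L}+6e^{-49L}\le N^{-5}$.

Finally, let $u$ be a unit vector. The inequality $\cosh t\ge1+t^2/2$ and (5) give $\mathbb E_G\langle u,X\rangle^2\le4\sqrt e-2<4.6$. Since $\|D\|\le N$, rule (3) has $\mathbb E\langle u,D\rangle^2\le4.6s^2+N^{-3}\le5s^2$. ∎

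## Appendix C: Upper Bounds in Theorems 2 and 3

**Algorithm 1 is well defined and private.** Before digit $j$, each row consists of nonnegative multiples of $2^{-j}$ summing to one. The number of odd multiples is therefore even, and at most $\min\{r,2^j\}$. So $z_k$ is well defined, and $z_k\otimes v_k/\nu_j$ has the norm required by the signing rule.

The update preserves nonnegativity, row sums and zeros, and produces multiples of $2^{-(j-1)}$. The final plan is thus an association that uses no forbidden link. The vectors $z_k$ depend only on the public plan and earlier signs. Privacy follows by composition, since $\sum_j1/(2j^2)<1$.

**Accuracy.** The initial rounding changes each $Y_m$ by at most $N2^{-J}\le1$ in norm. Digit $j$ adds $2^{-j}\nu_j$ times the $m$th block of its signed sum. On the ball, apply Theorem 1 in the direction $e_m\otimes u$. Minkowski's inequality gives
$$\big(\mathbb E\langle u,Y_m\rangle^2\big)^{1/2}\le1+\sum_j2^{-j/2}\,O\big(j^2\sqrt{\ln N}/\varepsilon\big)=O\big(\sqrt{\ln N}/\varepsilon\big). \tag{8}$$
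This proves Theorem 3(a). On the simplex, the same argument with Lemma 1 bounds the root mean square of every coordinate of $Y_m$ by $O(r/\varepsilon)$.

**The recursion for labels.** Along a path of the splitting tree, each group has between $1/3$ and $2/3$ of its parent's edges. Hence $\sum M'^{-1/2}\le4$ over the internal nodes of a path. For a fixed transcript, a client's summary affects only the splits on its own path. The total privacy loss is therefore at most $\varepsilon$.

For a group of $M'$ edges, consider the sum of its clients' summaries divided by $M'$. Passing to a child changes this vector by the imbalance of the split divided by the child's size. That change has root mean square $O(1/(\varepsilon\sqrt{M'}))$ in each coordinate. Along the path to edge $m$, the changes sum to $Y_m$. Thus $\mathbb E\|Y_m\|^2=O(d/\varepsilon^2)$.

Independent uniform association is $0$-DP and has $\mathbb E\|Y_m\|^2\le n$. Using whichever mechanism has the smaller bound proves the upper bound in Theorem 2. ∎

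## Appendix D: Lower Bounds

In both proofs, $v_k$ is determined by a vector $y_k$, and the $y_k$ are IID. Put $\beta=1-1/M$ and
$$\Gamma=\frac1M\sum_m\mathbb E\|Y_m\|^2=n^2\,\mathbb E\Delta,\qquad W_m=\sum_k\Big(\mathbf 1[\pi(k)=m]-\frac1M\Big)y_k .$$
The vector $W_k^-=W_{\pi(k)}-\beta y_k$ is a function of $\pi$ and of the other clients' vectors.

Let $y^{(k)}$ be $y$ with $y_k$ replaced by an independent copy $y_k'$. Exchanging $y_k$ and $y_k'$ and applying DP gives, for every event $E$,
$$\Pr[(y,\pi)\in E]\le e^\varepsilon\Pr[(y^{(k)},\pi)\in E]+\delta, \tag{9}$$
and the same inequality with the two pairs interchanged.

### D.1 Label distributions

Let $v_k$ be a uniformly random basis vector, and let $y_k=v_k-\mathbf 1/d$. Then $\|y_k\|^2=1-1/d$ and $\mathbb Ey_ky_k^\top\preceq\mathbf I/d$. Also $\|W_m\|\le\|Y_m\|$, since $W_m$ is an orthogonal projection of $Y_m$.

Put $A_k=\langle y_k,W_k^-\rangle$ and $\chi=\beta(1-1/d)\ge1/4$. Because $\sum_mW_m=0$,
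$$\sum_m\|W_m\|^2=\sum_k\langle y_k,W_{\pi(k)}\rangle=N\chi+\sum_kA_k . \tag{10}$$

The variable $A_k'=\langle y_k',W_k^-\rangle$ has mean zero, and $\mathbb E|A'_k|\le\mathbb E\|W_k^-\|/\sqrt d$. Both $|A_k|$ and $|A_k'|$ are at most $N$. Integrating (9) over the positive and negative tails gives
$$-\mathbb EA_k\le\sinh(\varepsilon)\,\mathbb E|A_k'|+2\delta N\le\frac{1.2\,\varepsilon}{\sqrt d}\,\mathbb E\|W_{\pi(k)}\|+0.6\chi+\frac1{20}.$$
The second inequality uses $\varepsilon\le1/2$ and $\beta\|y_k\|/\sqrt d\le\chi$.

Substitute this into (10), use $n_m\le n+\sqrt d\,\|Y_m\|$, and divide by $M$. The result is
$$\frac n{20}\le1.6\,\Gamma+1.2\,\varepsilon n\sqrt{\Gamma/d}.$$
One of the two terms is at least $n/40$. Hence $\Gamma=\Omega(\min\{n,d/\varepsilon^2\})$. ∎

### D.2 General summaries

Let $y_k$ have the uniform law $\mu$ on the unit sphere of $\mathbb R^{d-1}$, and let $v_k=(1,y_k)/\sqrt2$. Then
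$$2\|Y_m\|^2=(n_m-n)^2+\|W_m\|^2 . \tag{11}$$
Almost surely, all $W_m$ and $W_k^-$ are nonzero. Put
$$T=\sqrt{\frac\Lambda{16d}}\le\frac14,\qquad R=\frac{(d-2)T}{240\,\varepsilon}.$$
When $\Lambda$ is large enough, $1\le R\le n$ and $1/(8R)\le T$.

Call client $k$ *aligned* if $\langle y_k,W_{\pi(k)}\rangle\ge T\|W_{\pi(k)}\|$. Let $h$ be the expected fraction of aligned clients. We show that privacy keeps $h$ small, while small imbalances force it to be large.

*Step 1: spherical caps.* One coordinate of $y_k$ has density $f(t)=c_d(1-t^2)^{(d-4)/2}$, where $\sqrt d/4\le c_d\le\sqrt d$ for large $d$. Let $p(t)=\int_t^1f$ and $p=p(T)$. Integrating over $[T,2T]$ gives
$$p\ge\tfrac14e^{-3dT^2}\ge4e^{-\Lambda/2}. \tag{12}$$
Also $p\le T^{-1}\int_T^1tf(t)\,dt\le f(T)/((d-2)T)$. Since $f$ decreases on $[0,1]$,
$$p\Big(T-\frac1{8R}\Big)\ge p\,\Big(1+\frac{(d-2)T}{8R}\Big)=(1+30\varepsilon)p . \tag{13}$$

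*Step 2: few clients are aligned.* Let $\mu_k$ be the law of $y_k$ given $(\pi,y_1,\dots,y_{k-1})$, and put $\delta_k=\sup_E(\mu_k(E)-e^\varepsilon\mu(E))$. Apply (9) to the event that $d\mu_k/d\mu$ exceeds $e^\varepsilon$ at $y_k$. This gives $\mathbb E\delta_k\le\delta$.

Take an $n^{-1/2}$-net of the sphere with at most $(3\sqrt n)^d$ points. Condition on $\pi$ and fix net points $u_1,\dots,u_M$. Let $E_k$ be the cap $\{y:\langle y,u_{\pi(k)}\rangle\ge T-n^{-1/2}\}$. Then
$$\mu_k(E_k)\le e^\varepsilon\big(p+\sqrt{d/n}\big)+\delta_k .$$

The sum $\sum_k(\mathbf 1[y_k\in E_k]-\mu_k(E_k))$ is a martingale whose increments lie in intervals of length one. By Hoeffding's lemma, its expected maximum over all choices of the $M$ net points is at most
$$\sqrt{\tfrac12NMd\ln(3\sqrt n)}\le N\sqrt{d\ln n/n}.$$
If each $u_m$ is the net point nearest to $W_m/\|W_m\|$, every aligned client lies in its cap. By (12) and the definition of $\Lambda$,
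$$h\le e^\varepsilon p+\delta+4\sqrt{d\ln n/n}\le(1+4\varepsilon)p . \tag{14}$$

*Step 3: a small imbalance creates aligned clients.* Replace $y_k$ by $y_k'$ while keeping $\pi$. Put $t=\langle y_k',W_k^-\rangle/\|W_k^-\|$ and $a=\beta/\|W_k^-\|$. Given $(y,\pi)$, the variable $t$ has density $f$. The cosine of the angle between $y_k'$ and $W_k^-+\beta y_k'$ is
$$\frac{t+a}{\sqrt{(t+a)^2+1-t^2}} .$$
This is nondecreasing in $a$ and equals $t$ at $a=0$. So the new client is aligned whenever $t\ge T$.

If $\|W_{\pi(k)}\|\le R$, then $a\ge a_0:=1/(4R)$. For $t\in[T-a_0/2,\,T]$, the cosine is then at least $(T+a_0/2)/(1+a_0)\ge T$. By (13), the new client is aligned with conditional probability at least $(1+30\varepsilon)p$.

Let $\zeta$ be the expected fraction of clients with $\|W_{\pi(k)}\|\le R$. Averaging (9) over $k$ and using (14),
$$(1+30\varepsilon\zeta)p\le e^\varepsilon h+\delta\le(1+15\varepsilon)p .$$
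Thus $\zeta\le1/2$.

*Step 4: from clients to edges.* Consider an edge with $\|W_m\|>R$. If $n_m\le2n$, then $n_m\le2n\|W_m\|^2/R^2$. If $n_m>2n$, then $n_m\le2(n_m-n)^2/n\le2n(n_m-n)^2/R^2$. By (11), $n_m\le4n\|Y_m\|^2/R^2$ in both cases.

These edges hold at least $N/2$ clients in expectation. Therefore $\Gamma\ge R^2/8=\Omega(d\Lambda/\varepsilon^2)$. ∎

## Appendix E: Proof of Theorem 4

We show that Algorithm 2 is $(\varepsilon,\delta)$-DP and satisfies $\mathbb E\langle u,D\rangle^2\le2s^2+1$ for unit $u$. Composition and the calculation in (8) then give the privacy and accuracy claims. Rank-one inverse updates in dimension $Md$ give the running time.

**Two identities.** Since $\Sigma_{k-1}=\Sigma_k+v_kv_k^\top$,
$$\theta_k=\theta_{k-1}+(\sigma_k-p_k)\Sigma_k^{-1}v_k . \tag{15}$$
Let $l_k=v_k^\top\Sigma_k^{-1}v_k\le1$. The Sherman–Morrison formula gives
$$\Sigma_k^{-1}-\Sigma_{k-1}^{-1}=\frac{\Sigma_k^{-1}v_kv_k^\top\Sigma_k^{-1}}{1+l_k},\qquad \Sigma_{k-1}^{-1}v_k=\frac{\Sigma_k^{-1}v_k}{1+l_k}.$$
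Telescoping, for every $u$,
$$\sum_k\langle u,\Sigma_{k-1}^{-1}v_k\rangle^2\le\sum_k\langle u,\Sigma_k^{-1}v_k\rangle^2\le2\|u\|^2/s^2 . \tag{16}$$

**Accuracy.** Let $V'$ replace $v_i$ by $v_i'$, and draw $\sigma$ under $V$. Put $\lambda=2\sqrt{L_\delta}/s\le1/2$. Let $\tau$ be the first $k$ such that $|\langle w,\theta_k\rangle|>\lambda$ for some $w\in\{v_1,\dots,v_N,v_i'\}$.

No clipping occurs at steps $k\le\tau$, so by (15) the stopped process $\theta_{k\wedge\tau}$ is a martingale. The Azuma–Hoeffding inequality and (16) give
$$\Pr[\tau\le N]\le2(N+1)e^{-L_\delta}\le N^{-2}.$$
Since $D=s^2\theta_N$ and $\|D\|\le N$, (16) now gives $\mathbb E\langle u,D\rangle^2\le2s^2+1$.

**Sensitivity.** Primes denote quantities computed from $V'$ along the same signs. Consider steps $k\le\tau$.

For $k>i$, we have $p_k-p_k'=\sigma_i\langle v_i'-v_i,\Sigma_{k-1}^{-1}v_k\rangle$. By (16), the squares sum to at most $8/s^2$.

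For $k\le i$,
$$\theta'_{k-1}-\theta_{k-1}=(\Sigma'_{k-1})^{-1}\big(v_i\langle v_i,\theta_{k-1}\rangle-v_i'\langle v_i',\theta_{k-1}\rangle\big).$$
When $k<i$, this implies
$$|p_k-p_k'|\le\lambda\big(|\langle v_i,(\Sigma'_{k-1})^{-1}v_k\rangle|+|\langle v_i',(\Sigma'_{k-1})^{-1}v_k\rangle|\big).$$
By (16) applied to $V'$, the squares of these bounds sum to at most $8\lambda^2/s^2\le2/s^2$. When $k=i$, the same identity gives $|p_i'|\le\lambda+2\lambda/s^2$, so $|p_i-p_i'|\le3\lambda$.

**Privacy loss.** The log-likelihood ratio of $\sigma$ is
$$\sum_k\ln\frac{1+\sigma_k\bar p_k}{1+\sigma_k\bar p_k'} .$$
Term $k$ has absolute value at most $2|p_k-p_k'|$. Its conditional mean is a Kullback–Leibler divergence, which is at most $\frac43(p_k-p_k')^2$.

Term $i$ is at most $6\lambda=12\sqrt{L_\delta}/s$. For the other steps, the differences $|p_k-p_k'|$ have deterministic bounds whose squares sum to at most $10/s^2$. By Azuma–Hoeffding, the sum of those terms, stopped at $\tau$, exceeds $14/s^2+9\sqrt{L_\delta}/s$ with probability at most $e^{-L_\delta}$.

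Hence the privacy loss is at most $21\sqrt{L_\delta}/s+14/s^2\le\varepsilon$, except with probability $(2N+3)e^{-L_\delta}\le\delta$. This implies $(\varepsilon,\delta)$-DP. ∎
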